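# Semi-Supervised Conditional Generation with a Gaussian Decoder: A Staircase of Label Complexities in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for semi-supervised conditional generation usually assume a structural link between the classes. We determine what unlabeled data are worth without such a link, in a latent variable model with $K$ equally likely classes. Each class is an arbitrary distribution on a ball of fixed radius in $\mathbb R^d$, observed in standard Gaussian noise. Let $\varepsilon$ be the target error in total variation or Wasserstein-1 distance, and suppose that $d\ge K\varepsilon^{-2}$ and $K\varepsilon^2$ is small. We show that the minimax number of labels is, up to constants, a step function of the unlabeled sample size. Its possible levels are $Kd\varepsilon^{-4}$, $K^2\varepsilon^{-6}$ and $K^{1+1/p}\varepsilon^{-4}$ for $p=1,2,\ldots$, and its limit is of order $K\log K\,\varepsilon^{-4}$. Matching upper and lower bounds locate each step, with constants depending only on the radius and the index of the step. For fixed $K$ and $d\ge C\sqrt{N_\ell}$, the minimax rate from $N$ observations, $N_\ell$ of them labeled, is $N_\ell^{-1/4}+(d/N)^{1/4}+\min\{N_\ell^{-1/6},N^{-1/8}\}$, capped at one.

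*Keywords:* Semi-supervised learning, conditional generation, latent variable model, minimax lower bound, moment matching

## 1 Introduction

Conditional generation asks for the law of an observation $X$ given its class $Y$. Often only $N_\ell$ labeled pairs are available, together with a much larger number $N_u$ of unlabeled observations. The unlabeled sample reveals the mixture of the class-conditional laws. The statistical question is how many labels are then needed to split that mixture.

Su et al. (2026) propose label-augmented conditional diffusion (LACD), which trains one score network on both samples. Their bounds add a label term of order $N_\ell^{-1/2}$ to a nonparametric term in $N_u$. The label term comes from fitting $d_hK$ embedding parameters, where $K$ is the number of classes and $d_h=K+1$ in their general construction. Their analysis uses a structural consistency assumption, under which the marginal score error controls the conditional one. They present latent variable models as one of three examples and leave minimax lower bounds open. Liu et al. (2026) and Chong and Feng (2026) obtain gains by generating through a low-dimensional representation. The lower bound of Liu et al. concerns direct generation without that representation.

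For identifiable finite mixtures, labels are needed only to name the components (Castelli and Cover, 1995; see also Dan et al., 2018). For two symmetric Gaussian classes, Țifrea et al. (2023) show that switching between a supervised and an unsupervised estimator is essentially rate-optimal. Doss et al. (2023) obtain the Hellinger rate $\sqrt{d/N}$ for Gaussian mixtures with a fixed number of components and bounded means. These results do not cover classes that are themselves arbitrary mixtures. In that case even the exact marginal leaves infinitely many possible splits.

We study this case for a Gaussian decoder with bounded latent means and no link between the classes. When $d\ge K\varepsilon^{-2}$ and $K\varepsilon^2$ is small, the number of labels needed for error $\varepsilon$ stays at the same order over long ranges of $N_u$ and drops at explicit thresholds (Table 1). Enough unlabeled data remove the dimension from the label cost. However, the dimension-free label rate is $N_\ell^{-1/4}$, and the minimax rate is not a sum of a labeled and an unlabeled term.

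Several ingredients come from earlier work. Building a small cover from unlabeled data and choosing from it with labels is a standard strategy (Balcan and Blum, 2010), related to semi-verified learning (Charikar et al., 2017). Our choice from the cover follows Yatracos (1985). Principal components and moment tensors are used as in Doss et al. (2023). Hiding a small distant component by matching Gaussian moments is an idea from list-decodable estimation (Diakonikolas et al., 2018). Our contribution is an iterated screening procedure that shrinks the cover, together with examples showing that each round is optimal in both sample sizes.

Section 2 describes the model, the estimator and the hard examples. Section 3 states the bounds, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials at the end.

## 2 Methodology

### 2.1 Problem Setup

Let $X\in\mathbb R^d$, and let $Y$ be uniform on $\mathcal Y=\{0,\ldots,K-1\}$, with $K\ge2$. The data $\mathcal D$ consist of $N_\ell\ge1$ copies of $(X,Y)$ and $N_u\ge0$ copies of $X$, all independent. Put $N=N_\ell+N_u$. The target is $P_{X|Y}$.

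### 2.2 Model Specification

Fix $R\ge1$, and let $\mathcal P_R$ be the set of probability measures on $\{z:\|z\|\le R\}$. Write $\gamma$ for the standard Gaussian law, $G$ for a standard Gaussian vector, and $P_\mu=\mu*\gamma$.

**Assumption 1 (Gaussian Decoder).** For each $y\in\mathcal Y$, $P_{X|Y=y}=P_{\mu_y}$ for some unknown $\mu_y\in\mathcal P_R$.

Thus $X=Z+G$, where $Z\mid Y=y\sim\mu_y$. This covers both latent variable models in Section 2.4.3 of Su et al. (2026) when the decoder is $N(g_y(w),I_d)$ with $\|g_y\|\le R$. The maps $g_y$ and the priors of $w$ may be unknown and arbitrary, since they can be absorbed into $\mu_y$.

The marginal of $X$ is $P_{\bar\mu}$, where $\bar\mu=K^{-1}\sum_y\mu_y$. Every gain from unlabeled data below comes from the automatic inequality
$$\mu_y\le K\bar\mu. \tag{1}$$

### 2.3 Moment Screening

We estimate the moment tensors $M_j(\mu_y)=\int z^{\otimes j}\,d\mu_y$ one order at a time. Tensors and matrices carry the Frobenius norm $\|\cdot\|$. For fixed $j\ge1$, put
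$$\psi(z)=(z/R)^{\otimes j},\qquad T_y=\int\psi\,d\mu_y .$$
For every unit symmetric $j$-tensor $u$ and every $k\ge1$, Section S.1 gives a polynomial $f_{u,k}$ with
$$\mathbb E[f_{u,k}(X)\mid Z]=\langle u,\psi(Z)\rangle^k,\qquad \mathbb E[f_{u,k}(X)^2\mid Z]\le\sigma_{j,k}^{2k},\qquad \sigma_{j,k}^2:=e^{R^2/2}(3k)^jj!. \tag{2}$$

Expectations are estimated by *clipped means*. Given $m$ observations, a second moment bound $v^2$ and a parameter $H\ge1$, we clip each value to $[-v\sqrt{m/H},\,v\sqrt{m/H}]$ and average.

Let $S$ be a finite nonempty set of symmetric $j$-tensors of norm at most one. Call $S$ a *$\delta$-list* if every $T_y$ is within $\delta$ of $S$. Let $U$ be the set of normalized differences of distinct elements of $S$, and take $H\ge\max\{1,\log(2|S|^2)\}$. We use two operations.

**Screening of order $q$ at radius $\delta$** uses unlabeled data. Put $Q_\nu(u)=\int\langle u,\psi\rangle^{2q}d\nu$.

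1. For each $u\in U$, let $\widehat Q(u)$ be the clipped mean of $f_{u,2q}$.
2. Choose $\nu\in\mathcal P_R$ with $|Q_\nu-\widehat Q|\le\delta^{2q}/(2K)$ on $U$. If there is none, take the point mass at zero. Define the seminorm $\|u\|_*=(KQ_\nu(u))^{1/(2q)}$.
3. Keep those $T\in S$ with $|\langle u,T\rangle|\le\|u\|_*+2\delta$ for all $u\in U$.
4. Return a maximal $8\delta$-separated subset of the survivors. If none survives, return one point of $S$.

**Selection** uses labeled data. Let $\hat a_y(u)$ be the clipped mean of $f_{u,1}$ in class $y$. Return a minimizer $\widehat T_y\in S$ of $\max_{u\in U}|\langle u,T\rangle-\hat a_y(u)|$. If class $y$ is unobserved, return any element of $S$.

The estimator first projects the data onto principal components of an unlabeled batch. For each $j$ it takes a net of the convex hull of the range of $\psi$, screens it at orders $q=1,2,\ldots$ with fresh batches, and selects. Finally it fits a measure $\hat\mu_y\in\mathcal P_R$ to the selected moments and outputs $P_{\hat\mu_y}$. Section S.3 gives the tuning.

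### 2.4 Examples of Hard Models

The lower bounds use random models indexed by $p\in\{-1,0,1,2,\ldots,\infty\}$. Each has an integer parameter $s\ge1$ with $Ks\le d$. We identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$, and $O$ denotes a Haar-distributed element of $SO(D)$.

#### 2.4.1 Rotated spheres ($p=-1,0$)

Take $D=d$ if $p=-1$, and $D=Ks$ if $p=0$. Let $E_y$, $y\in\mathcal Y$, be the projections onto disjoint blocks of $s$ coordinates of $\mathbb R^D$. Let $\mu_y$ be uniform on the sphere of radius $R$ in the range of $OE_yO^\top$. For $p=0$, the first three moments of the marginal do not depend on $O$.

#### 2.4.2 Largest hidden coordinate ($1\le p<\infty$)

Assume $K\le s$. Put $b=K^{1/(2p)}$ and $D=\lfloor b^2s\rfloor$, so that $K\le D\le Ks$.

Let $\nu_0$ be the Gauss quadrature for $N(0,1)$ with $2p+2$ nodes $t_i$. It is symmetric, has positive weights, and matches the Gaussian moments through order $4p+3$. Let $l_i$ be the Lagrange basis polynomials of its nodes, and set
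$$\nu_1=\nu_0+\frac{c_0}{K}\Big\{\frac{\delta_b+\delta_{-b}}2-\sum_i\frac{l_i(b)+l_i(-b)}2\,\delta_{t_i}\Big\}.$$
The even part of $l_i$ has degree at most $2p$, so its value at $b$ is $O(K)$. For small $c_0=c_0(p)\in(0,1)$, the weights at the nodes therefore stay nonnegative. The signed measure in braces annihilates polynomials of degree at most $2p+1$. Hence $\nu_1$ is a symmetric probability measure with Gaussian moments through order $2p+1$.

Let $\xi=(\xi_0,\ldots,\xi_{D-1})$ have independent coordinates, the first $K$ with law $\nu_1$ and the rest with law $\nu_0$. Define
$$Y=\arg\max_{y\in\mathcal Y}\xi_y,\qquad Z=aO\xi,\qquad a=\frac{c_1}{b\sqrt s},$$
breaking ties uniformly. The label is uniform by symmetry. Since $\|\xi\|^2\le Kb^2+D\max_it_i^2=O(b^2s)$, a small $c_1=c_1(p)\le1/2$ ensures $\|Z\|\le R$. Given $O$, let $\mu_y$ be the law of $Z$ given $Y=y$.

#### 2.4.3 Permuted atoms ($p=\infty$)

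Take orthonormal vectors $e_{i,y}$ for $1\le i\le s$ and $y\in\mathcal Y$, and independent uniform permutations $\pi_1,\ldots,\pi_s$ of $\mathcal Y$. Let $\mu_y$ be uniform on $\{Re_{i,\pi_i(y)}:1\le i\le s\}$. The marginal does not depend on the permutations.

## 3 Convergence Analysis

**Notations and Metrics.** Let $\mathcal R(N_\ell,N_u)$ be the minimax value, under Assumption 1, of
$$\mathbb E_{\mathcal D}\mathbb E_Y\,\mathrm{TV}(P_{X|Y},\widehat P_{X|Y})\qquad\text{or}\qquad\mathbb E_{\mathcal D}\mathbb E_Y\,W_1(P_{X|Y},\widehat P_{X|Y}).$$
Every statement about $\mathcal R$ holds for both losses. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $R$ and $p$, and only on $R$ when $p=\infty$. Define
$$\rho(\mu,\nu)^2=\sum_{j\ge1}\frac{3^j}{j!}\|M_j(\mu)-M_j(\nu)\|^2,\qquad \Delta(\mu,\nu)^2=\sum_{j=1}^2\|M_j(\mu)-M_j(\nu)\|^2 .$$
We also use $\mathsf d(P,Q)=\mathrm{TV}(P*\gamma,Q*\gamma)$, which is at most $\mathrm{TV}(P,Q)\wedge W_1(P,Q)$.

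**Thresholds.** For $\varepsilon\in(0,1]$, Table 1 defines the label levels $A_p$ and the unlabeled thresholds $B_p$.

| Step | Labels needed, $A_p$ | Unlabeled size at which the step ends, $B_p$ |
|---|---|---|
| $p=-1$ (supervised) | $Kd\,\varepsilon^{-4}$ | $K^2d\,\varepsilon^{-4}$ |
| $p=0$ | $K^2\varepsilon^{-6}$ | $K^3\varepsilon^{-8}$ |
| $p=1,2,\ldots$ | $K^{1+1/p}\varepsilon^{-4}$ | $K^{2+1/p}\varepsilon^{-4p-6}$ |
| $p=\infty$ | $K\log K\,\varepsilon^{-4}$ | $\infty$ |

*Table 1: The steps of the label complexity, up to constants, under the conditions of Corollary 3.1.*

### 3.1 Error Decomposition

The first lemma reduces the losses to moment errors.

**Lemma 3.1.** Let $\mu,\nu\in\mathcal P_R$.

(a) Each of $\mathrm{TV}(P_\mu,P_\nu)$, $W_1(P_\mu,P_\nu)$ and $\mathrm{KL}(P_\mu\|P_\nu)^{1/2}$ is at most $C\rho(\mu,\nu)$.

(b) For every orthogonal projection $\Pi$, the image measure $\Pi_\#\mu$ satisfies
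$$\rho(\mu,\Pi_\#\mu)^2\lesssim\|(I-\Pi)M_2(\mu)(I-\Pi)\|_{\rm op}.$$

(c) If $M_2(\mu)$ and $M_2(\nu)$ have operator norm at most $\eta^2$, then $\Delta(\mu,\nu)^3\lesssim\eta^2\,\mathsf d(P_\mu,P_\nu)$.

The error of our estimator has three sources: the projection, the radius of the final list, and the selection. Part (b) controls the first. The next two lemmas control the others, and their constants are absolute.

**Lemma 3.2.** The output $S'$ of screening of order $q$ at radius $\delta$ always satisfies
$$\log|S'|\le CqK^{1/q}\delta^{-2}.$$
If $S$ is a fixed $\delta$-list and the batch has at least $144K^2H(\sigma_{j,2q}/\delta)^{4q}$ observations, then $S'$ is a $9\delta$-list with probability at least $1-e^{-H}$.

**Lemma 3.3.** For fixed $S$, selection satisfies
$$\mathbb E\|\widehat T_y-T_y\|^2\le C\min_{T\in S}\|T-T_y\|^2+C\sigma_{j,1}^2KH/N_\ell .$$

In Lemma 3.2 the sample cost depends on the size of the input list, while the bound on the output does not. Each round therefore makes the next one cheaper. Iterating gives the upper bound.

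**Theorem 3.1 (Upper bound).** Let $d\ge1$, $K\ge2$ and $\varepsilon\in(0,1]$, and let $p\ge-1$ be an integer. Suppose that
$$N_\ell\ge A_p,\qquad N_u\ge B_q\quad\text{for all }-1\le q<p .$$
Then there are estimators $\hat\mu_y\in\mathcal P_R$ with $\mathbb E\rho(\hat\mu_y,\mu_y)^2\lesssim\varepsilon^2$ for every $y$, uniformly under Assumption 1. In particular, $\mathcal R(N_\ell,N_u)\lesssim\varepsilon$.

The same conclusion holds for $p=\infty$ if $N_\ell\ge A_\infty$ and $N_u\ge B_{-1}\vee B_*$, where $B_*$ is finite and depends only on $K$, $\varepsilon$ and $R$.

**Remark 1.** The estimator also supplies conditional scores for a diffusion sampler. Run the forward process of Su et al. (2026), with schedule $\beta_t\ge\underline\beta>0$, from $P_{\mu_y}$ and from $P_{\hat\mu_y}$. The resulting densities satisfy the relative de Bruijn identity
$$\tfrac{d}{dt}\mathrm{KL}(p_t\|\hat p_t)=-\tfrac{\beta_t}2\,\mathbb E_{p_t}\|\nabla\log p_t-\nabla\log\hat p_t\|^2 .$$
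By Lemma 3.1(a), the expected score error integrated over all times is $O(\varepsilon^2/\underline\beta)$.

### 3.2 Lower Bounds

In each example of Section 2.4, a labeled observation carries little information and an unlabeled one carries much less.

**Lemma 3.4.** Suppose $d\ge K\varepsilon^{-2}$. If $1\le p<\infty$, suppose also $K\le\varepsilon^{-2}$. With $s=\lfloor\varepsilon^{-2}\rfloor$, the random model of index $p$ has the following properties.

(i) Every realization has $\|M_2(\mu_y)\|_{\rm op}\lesssim1/s$ for all $y$.

(ii) For every fixed realization $(\mu'_y)$,
$$\mathbb P\Big\{K^{-1}\sum_y\Delta(\mu_y,\mu_y')^2\le c/s\Big\}\le2\exp(-cA_p/s).$$

(iii) There is a nonrandom law $P_*$ such that every realization has $\mathrm{KL}(P_{\bar\mu}\|P_*)\lesssim A_p/(sB_p)$.

**Theorem 3.2 (Lower bound).** Let $p\in\{-1,0,1,\ldots,\infty\}$, $\varepsilon\in(0,1]$ and $d\ge K\varepsilon^{-2}$. If $1\le p<\infty$, suppose also $K\le\varepsilon^{-2}$. There is $c>0$ such that
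$$N_\ell\le cA_p\ \text{ and }\ N_u\le cB_p\qquad\Longrightarrow\qquad\mathcal R(N_\ell,N_u)\ge c\varepsilon .$$

This bound applies to every procedure, including LACD with any architecture.

### 3.3 The Value of Unlabeled Data

Let $n^*(\varepsilon,N_u)$ be the least $N_\ell\ge1$ for which $\mathcal R(N_\ell,N_u)\le\varepsilon$.

**Corollary 3.1 (Staircase).** Suppose $d\ge K\varepsilon^{-2}$.

(a) For each integer $p\ge-1$ there are $c,C>0$ such that, if $K\varepsilon^2\le c$,
$$n^*(\varepsilon,N_u)\asymp A_p\qquad\text{whenever}\qquad C\max_{-1\le q<p}B_q\le N_u\le cB_p .$$
The empty maximum is zero. For $p\le0$, the condition $K\varepsilon^2\le c$ can be weakened to $\varepsilon\le c$.

(b) For all $K\ge2$ and $\varepsilon\le c$, we have $n^*(\varepsilon,N_u)\asymp K\log K\,\varepsilon^{-4}$ for all sufficiently large $N_u$.

When $d\asymp K\varepsilon^{-2}$ and $K\le\varepsilon^{-2}$, consecutive thresholds differ by a factor of order at least $\varepsilon^{-2}$. Each fixed step then occurs for small $\varepsilon$. In much higher dimension, the steps with $B_p\ll B_{-1}$ are skipped.

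**Corollary 3.2 (Fixed number of classes).** Let constants depend on $K$ and $R$. If $d\ge C\sqrt{N_\ell}$, then
$$\mathcal R(N_\ell,N_u)\asymp1\wedge\Big\{N_\ell^{-1/4}+(d/N)^{1/4}+\min\big(N_\ell^{-1/6},N^{-1/8}\big)\Big\}.$$
In particular, the supervised rate is $1\wedge(d/N_\ell)^{1/4}$.

The last term rules out an additive rate. Take $K=2$ and $n=\lfloor cd^2\rfloor$ with $c$ small. Theorem 3.1 shows that $\mathcal R(n,d^4)$ and $\mathcal R(d^3,d^3)$ are both $O(d^{-1/2})$, whereas Corollary 3.2 gives $\mathcal R(n,d^3)\asymp d^{-3/8}$. Hence $\mathcal R$ is not of order $f(N_\ell,d)+g(N_u,d)$ for any nonnegative functions $f$ and $g$.

The label term of Su et al. (2026), with $d_h=K+1$, corresponds to about $K^2\varepsilon^{-2}$ labels. In our model the best dimension-free count is $K\log K\,\varepsilon^{-4}$. The dependence on $K$ can therefore be improved, while the dependence on $\varepsilon$ cannot be attained. This does not contradict their theorem, which assumes fixed dimension, compactly supported observations and structural consistency.

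## 4 Conclusion

For a Gaussian decoder with bounded latent means, we have located each step of the label complexity when $d\ge K\varepsilon^{-2}$ and $K\varepsilon^2$ is small. The domination (1) alone lets unlabeled data replace the factor $d$ in the label cost by $\log K$.

Several questions remain. We do not know whether Theorem 3.1 is sharp when $d\ll K\varepsilon^{-2}$, or whether its steps with $1\le p<\infty$ are sharp when $K\gg\varepsilon^{-2}$. We have not optimized the dependence of the constants on $R$ or $p$. Finally, our estimator searches over exponentially large lists, and efficient methods may face different thresholds.

## Supplementary Materials

### S.1 Standard Tools

**Hermite expansion** (Janson, 1997, Chapters 3 and 5). Write $\|\cdot\|_r$ for the norm of $L^r(\gamma)$. For a symmetric $j$-tensor $u$, let $\mathrm{He}_u(x)=\mathbb E\langle u,(x+\mathrm iG)^{\otimes j}\rangle$. Polynomials of different orders are orthogonal, and
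$$\|\mathrm{He}_u\|_2^2=j!\|u\|^2,\qquad\mathbb E\,\mathrm{He}_u(z+G)=\langle u,z^{\otimes j}\rangle .$$
Hypercontractivity states that $\|\sum_jf_j\|_4^2\le\sum_j3^j\|f_j\|_2^2$ when $f_j$ is such a polynomial of order $j$. The likelihood ratio is
$$L_\mu(x):=\frac{dP_\mu}{d\gamma}(x)=\int e^{\langle z,x\rangle-\|z\|^2/2}d\mu(z)=\sum_{j\ge0}\frac{\mathrm{He}_{M_j(\mu)}(x)}{j!}.$$
Consequently, for $\mu,\nu\in\mathcal P_R$,
$$\|L_\mu-L_\nu\|_2^2=\sum_{j\ge1}\frac{\|M_j(\mu)-M_j(\nu)\|^2}{j!},\qquad\|L_\mu-L_\nu\|_4\le\rho(\mu,\nu). \tag{3}$$
Since $\|L_{\delta_z}\|_2=e^{\|z\|^2/2}$, the identity in (3) extends to all laws that integrate this function. Jensen's inequality gives
$$L_\nu(x)\ge\exp\{\langle x,M_1(\nu)\rangle-R^2/2\},\qquad\nu\in\mathcal P_R. \tag{4}$$

To obtain (2), let $f_{u,k}=R^{-jk}\mathrm{He}_v$, where $v$ is the symmetrization of $u^{\otimes k}$. Its conditional mean is as claimed. Its conditional second moment is at most
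$$\|f_{u,k}\|_4^2\,\|L_{\delta_z}\|_2\le3^{jk}(jk)!\,e^{R^2/2},$$
and $(jk)!\le k^{jk}(j!)^k$.

**Covering numbers** (Ledoux and Talagrand, 1991, Section 3.3). By Sudakov's inequality, a bounded Euclidean set $A$ has a $\delta$-net of logarithmic size at most $C\delta^{-2}(\mathbb E\sup_{x\in A}\langle G,x\rangle)^2$. By the dual Sudakov inequality, for any seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $\exp\{Ct^{-2}(\mathbb E\|G\|_*)^2\}$ seminorm balls of radius $t$.

**Concentration** (Vershynin, 2018, Sections 4.7 and 5.2). Take $m$ independent copies of a vector $X\in\mathbb R^d$ with bounded sub-Gaussian norm. Their empirical second moment matrix differs from $\mathbb EXX^\top$ by $O(\sqrt{d/m}+d/m)$ in expected operator norm. If $f$ is 1-Lipschitz on $SO(D)$ in Frobenius norm, then
$$\mathbb P\{f(O)\ge\mathbb Ef(O)+t\}\le2e^{-cDt^2}. \tag{5}$$

**Fano's inequality** (see Chen et al., 2016). Suppose that every fixed estimate has loss at most $r$ with prior probability at most $e^{-h}$, where $h>0$. Then any estimator has loss at most $r$ with probability at most $(\mathcal I+\log2)/h$. Here $\mathcal I$ is the mutual information between the parameter and the data.

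**Clipped means.** Consider at most $e^H/2$ functions, each with second moment at most $v^2$. Let $\zeta$ be the largest error of their clipped means from $m$ observations. Clipping causes bias at most $v\sqrt{H/m}$. For $t\ge1$, Bernstein's inequality bounds each deviation by $(2\sqrt t+8t/3)v\sqrt{H/m}$, except with probability $2e^{-2tH}$. A union bound and integration give
$$\mathbb P\{\zeta>6tv\sqrt{H/m}\}\le e^{-tH},\qquad\mathbb E\zeta^2\le Cv^2H/m. \tag{6}$$

### S.2 Proofs of Lemmas 3.1–3.3

**Proof of Lemma 3.1.** (a) Put $g=L_\mu-L_\nu$, so that $\|g\|_1\le\|g\|_2\le\|g\|_4\le\rho(\mu,\nu)$. This bounds TV. Since $g$ has mean zero, the Gaussian Poincaré inequality gives $\int\varphi g\,d\gamma\le\|g\|_2$ for every 1-Lipschitz $\varphi$. This bounds $W_1$. By (4),
$$\mathrm{KL}(P_\mu\|P_\nu)\le\int\frac{g^2}{L_\nu}\,d\gamma\le\|g\|_4^2\,\|1/L_\nu\|_2\le e^{3R^2/2}\rho(\mu,\nu)^2 .$$

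(b) Expanding the exponential shows that
$$\rho(\mu,\nu)^2=\iint e^{3\langle z,z'\rangle}\,d(\mu-\nu)(z)\,d(\mu-\nu)(z').$$
Let $Z,Z'$ be independent with law $\mu$, and put $V=(I-\Pi)Z$ and $V'=(I-\Pi)Z'$. Then
$$\rho(\mu,\Pi_\#\mu)^2=\mathbb E\big[e^{3\langle\Pi Z,\Pi Z'\rangle}(e^{3\langle V,V'\rangle}-1)\big]=3\int_0^1\mathbb E[\kappa_t(Z,Z')\langle V,V'\rangle]\,dt,$$
where $\kappa_t(Z,Z')=\exp\{3\langle\Pi Z,\Pi Z'\rangle+3t\langle V,V'\rangle\}$. Its power series has the form $\sum_ig_i(Z)g_i(Z')$, with $\sum_ig_i(Z)^2\le e^{3R^2}$. By Cauchy–Schwarz, the integrand equals
$$\sum_i\|\mathbb E[g_i(Z)V]\|^2\le\|\mathbb EVV^\top\|_{\rm op}\sum_i\mathbb Eg_i(Z)^2\le e^{3R^2}\|\mathbb EVV^\top\|_{\rm op}.$$

(c) Let $\mu',\nu'$ be the images of $\mu,\nu$ under $z\mapsto z/\sqrt2$, and put $g=L_{\mu'}-L_{\nu'}$. Rescaling gives $\mathsf d(P_\mu,P_\nu)=\|g\|_1/2$. By (3), $\|g\|_2^2\ge\Delta(\mu,\nu)^2/8$. Part (b) with $\Pi=0$ gives
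$$\|g\|_4\le\rho(\mu',\delta_0)+\rho(\nu',\delta_0)\lesssim\eta .$$
Hölder's inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ completes the proof. ∎

**Proof of Lemma 3.2.** We first show that the list stays accurate. By (2) and (6), with probability at least $1-e^{-H}$ we have $|\widehat Q-Q_{\bar\mu}|\le\delta^{2q}/(2K)$ on $U$. On this event $\bar\mu$ is feasible in step 2, so the chosen $\nu$ satisfies $Q_{\bar\mu}\le Q_\nu+\delta^{2q}/K$ on $U$. Jensen's inequality and (1) give
$$|\langle u,T_y\rangle|\le(KQ_{\bar\mu}(u))^{1/(2q)}\le\|u\|_*+\delta,\qquad u\in U,\ y\in\mathcal Y .$$
Every point of $S$ within $\delta$ of some $T_y$ therefore survives. Step 4 adds at most $8\delta$ to the radius.

The size bound is deterministic. Let $T,T'$ be survivors with $\|T-T'\|\ge8\delta$, and let $u$ be their normalized difference. Step 3 gives $\|T-T'\|\le2\|u\|_*+4\delta$. Hence
$$\|T-T'\|_*\ge\|T-T'\|^2/4. \tag{7}$$
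Since $\|\psi\|\le1$, a standard Gaussian symmetric tensor satisfies
$$\mathbb E\|G\|_*\le\{K(2q-1)!!\}^{1/(2q)}\le K^{1/(2q)}\sqrt{2q}.$$

Let $\mathcal M(r)$ be the largest size of an $r$-separated set of survivors, and let $r\ge8\delta$. The survivors are covered by $\mathcal M(2r)$ Euclidean balls of radius $2r$. By the dual Sudakov inequality, each is covered by at most $\exp(CqK^{1/q}r^{-2})$ seminorm balls of radius $r^2/9$. By (7), such a seminorm ball contains at most one point of an $r$-separated set of survivors. Thus
$$\log\mathcal M(r)\le\log\mathcal M(2r)+CqK^{1/q}r^{-2}.$$
Sum over $r=8\delta,16\delta,\ldots$, noting that $\mathcal M(r)=1$ for large $r$. ∎

**Proof of Lemma 3.3.** Let $T^\circ\in S$ be nearest to $T_y$, at distance $r$. Put $\zeta=\max_{u\in U}|\hat a_y(u)-\langle u,T_y\rangle|$. The selection criterion is at most $r+\zeta$ at $T^\circ$, and hence also at $\widehat T_y$. Testing with their normalized difference gives $\|\widehat T_y-T^\circ\|\le2(r+\zeta)$. Therefore $\|\widehat T_y-T_y\|\le3r+2\zeta$.

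Let $m$ be the number of labels equal to $y$. By (6), the conditional mean squared error is at most $Cr^2+C\sigma_{j,1}^2H/(m+1)$. This also holds for $m=0$, since the error is at most two. Finally, $\mathbb E(m+1)^{-1}\le K/N_\ell$. ∎

### S.3 Proof of Theorem 3.1

Since $\rho$ is bounded on $\mathcal P_R$, we may assume that $\varepsilon$ is small. For $0\le p<\infty$, split the unlabeled sample into $p+1$ batches, each of size comparable to $N_u$. For $p=\infty$, use two batches.

*Projection.* If $p=-1$, set $\Pi=I$ and $D=d$. Otherwise let $D=d\wedge\lceil K\varepsilon^{-2}\rceil$. Let $\widehat M$ be the average of $XX^\top-I$ over the first batch, and let $\Pi$ project onto its top $D$ eigenvectors.

If $D=d$, there is no projection error. If $D<d$, Weyl's inequality and $\operatorname{tr}M_2(\bar\mu)\le R^2$ give
$$\|(I-\Pi)M_2(\bar\mu)(I-\Pi)\|_{\rm op}\le R^2/D+2\|\widehat M-M_2(\bar\mu)\|_{\rm op}.$$
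Using (1), Lemma 3.1(b) and $N_u\ge B_{-1}$, we obtain
$$\mathbb E\rho(\mu_y,\Pi_\#\mu_y)^2\lesssim K/D+K\sqrt{d/N_u}\lesssim\varepsilon^2. \tag{8}$$
Condition on $\Pi$ and project the remaining observations. They satisfy Assumption 1 in dimension $D$, with latent laws $\Pi_\#\mu_y$. Write $T_{y,j}=R^{-j}M_j(\Pi_\#\mu_y)$.

*Initial lists.* Set $\delta_j=C_1j\sigma_j^\theta\varepsilon$, where $C_1\ge1$ will be chosen below and
$$(\sigma_j,\theta)=\begin{cases}(\sigma_{j,1},\ 1/2),&p\in\{-1,0,\infty\},\\ (\sigma_{j,2p},\ 2p/(2p+1)),&1\le p<\infty.\end{cases}$$
We construct estimators satisfying, uniformly in $j$,
$$\mathbb E\|\widehat T_{y,j}-T_{y,j}\|^2\lesssim\delta_j^2. \tag{9}$$
The same data are reused for all $j$. If $\delta_j\ge1$, take $\widehat T_{y,j}=0$. Suppose from now on that $\delta_j<1$.

The map $v\mapsto v^{\otimes j}$ is $j$-Lipschitz on the unit ball. By the Sudakov–Fernique comparison, the range of $\psi$ has Gaussian width at most $j\sqrt D$, and so does its convex hull. Sudakov's inequality gives a $\delta_j$-net of the hull of logarithmic size at most $Cj^2D\delta_j^{-2}$. This net is a $\delta_j$-list. Since $\theta\ge1/2$, we also have
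$$j^2\sigma_j^2\varepsilon^4\delta_j^{-2}\le\delta_j^2. \tag{10}$$

*The cases $p=-1,0$.* Select directly from the net. Since $KD/N_\ell\lesssim\varepsilon^4$, Lemma 3.3 and (10) give (9).

*The case $1\le p<\infty$.* For $q=1,\ldots,p$, screen at order $q$ and radius $9^{q-1}\delta_j$, using a fresh batch each time. The size bounds allow the parameters
$$H_1=Cj^2K\varepsilon^{-2}\delta_j^{-2},\qquad H_q=CK^{1/(q-1)}\delta_j^{-2}\quad(2\le q\le p+1),$$
where $H_{p+1}$ is used for selection and $C\ge1$ does not depend on $C_1$. For $q\le p$ we have $\theta(4q+2)\ge4q$, and hence
$$j^2\sigma_j^{4q}\delta_j^{-4q-2}\le C_1^{-2}\varepsilon^{-4q-2}.$$
By Lemma 3.2, the number of observations needed in round $q$ is therefore at most
$$CC_1^{-2}K^3\varepsilon^{-8}\quad(q=1),\qquad CC_1^{-2}K^{2+1/(q-1)}\varepsilon^{-4q-2}\quad(q\ge2).$$
In both cases this equals $CC_1^{-2}B_{q-1}$. The batches suffice once $C_1$ is large.

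The final set is a $9^p\delta_j$-list, except with probability at most $\sum_{q\le p}e^{-H_q}\le p\delta_j^2$. On the exceptional event, its distance from $T_{y,j}$ is at most two. Lemma 3.3 bounds the mean squared error by a constant times
$$\delta_j^2+\sigma_j^2K^{1+1/p}\delta_j^{-2}/N_\ell .$$
Now $N_\ell\ge A_p$ and (10) give (9).

*The case $p=\infty$.* Screen once, at order $q=\lceil\log K\rceil$ and radius $\delta_j$, with parameter $H_1$. Only indices $j<1/\varepsilon$ are involved, so a finite sample size $B_*(K,\varepsilon,R)$ meets the requirement of Lemma 3.2 for all of them. Since $qK^{1/q}\lesssim\log K$, the output has logarithmic size $O(\delta_j^{-2}\log K)$. It is a $9\delta_j$-list, except with probability at most $\delta_j^2$. Lemma 3.3, $N_\ell\ge A_\infty$ and (10) again give (9).

*Reconstruction.* Let $\hat\mu_y$ minimize
$$\sum_{j\ge1}\frac{3^j}{j!}\|M_j(\mu)-R^j\widehat T_{y,j}\|^2$$
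over the weakly compact set of $\mu\in\mathcal P_R$ supported on the range of $\Pi$. The triangle inequality and (9) yield
$$\mathbb E\rho(\hat\mu_y,\Pi_\#\mu_y)^2\lesssim\sum_{j\ge1}\frac{(3R^2)^j\delta_j^2}{j!}\lesssim\varepsilon^2\sum_{j\ge1}\frac{j^2C^j}{(j!)^{1-\theta}}\lesssim\varepsilon^2,$$
because $\theta<1$. Combine this with (8) and Lemma 3.1(a). ∎

### S.4 Proofs of the Lower Bounds

**Proof of Lemma 3.4.** Note that $\varepsilon^{-2}/2\le s\le\varepsilon^{-2}$ and $Ks\le d$. Also $K\le s$ when $1\le p<\infty$.

*Rotated spheres.* We have $M_2(\mu_y)=R^2OE_yO^\top/s$, which gives (i).

For a fixed rotation $O'$, put $f(O)=(\sum_y\|E_yO'^\top OE_y\|^2)^{1/2}$. Then
$$K^{-1}\sum_y\Delta(\mu_y,\mu_y')^2=\frac{2R^4}{s}\Big(1-\frac{f(O)^2}{Ks}\Big).$$
The function $f$ is 1-Lipschitz, and $\mathbb Ef^2=Ks^2/D\le Ks/2$. By (5), $\mathbb P\{f^2\ge3Ks/4\}\le2e^{-cDKs}$. Since $DKs\asymp A_p/s$, this proves (ii).

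The odd moments of $\bar\mu$ vanish. Independent draws $Z,Z'$ from $\bar\mu$ are orthogonal unless they come from the same class. The moments of a coordinate of the uniform law on a sphere therefore give, for $i\ge1$,
$$\|M_{2i}(\bar\mu)\|^2=\mathbb E\langle Z,Z'\rangle^{2i}\le\frac{R^{4i}(2i-1)!!}{Ks^i}.$$
Hence
$$\sum_{j\ge2k}\frac{\|M_j(\bar\mu)\|^2}{j!}\lesssim\frac1{Ks^k},\qquad k=1,2. \tag{11}$$
For $p=-1$, take $P_*=\gamma$. Then (3), (11) and $\mathrm{KL}\le\chi^2$ bound the divergence by $C/(Ks)$.

For $p=0$, let $P_*$ be the marginal at $O=I$. By (4), its density relative to $\gamma$ is at least $e^{-R^2/2}$. The moment $M_2(\bar\mu)=R^2I_D/D$ does not depend on $O$, so only orders $j\ge4$ contribute to (3). By (11), the divergence is at most $C/(Ks^2)$. This proves (iii) in both cases.

*Largest hidden coordinate.* All joint moments of $\xi$ of degree at most $2p$ are Gaussian. For a unit vector $u$, Jensen's inequality and (1) give
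$$\int\langle u,z\rangle^2d\mu_y\le\{Ka^{2p}(2p-1)!!\}^{1/p}\lesssim a^2b^2\lesssim1/s .$$
This is (i).

Put $m_*=\mathbb E\max_{y\in\mathcal Y}\xi_y=\mathbb E(\max_{y\in\mathcal Y}\xi_y-\xi_0)$. The last variable is nonnegative. It is at least $b$ when $\xi_0\le0$ and one of $\xi_1,\ldots,\xi_{K-1}$ equals $b$. Thus
$$m_*\ge\frac b2\Big\{1-\Big(1-\frac{c_0}{2K}\Big)^{K-1}\Big\}\gtrsim b .$$
Let $J$ be the projection $I_K-\mathbf 1\mathbf 1^\top/K$, padded with zeros to size $D$. By symmetry and $\mathbb E\xi=0$,
$$M_1(\mu_y)=\frac{K}{K-1}\,am_*\,OJe_y,$$
where $e_y$ is the $y$th coordinate vector. It follows that
$$K^{-1}\sum_y\Delta(\mu_y,\mu'_y)^2\ge\frac{2Ka^2m_*^2}{(K-1)^2}\big(K-1-\langle O,O'J\rangle\big).$$
The function $\langle O,O'J\rangle$ has mean zero and Lipschitz constant $\sqrt{K-1}$. By (5), it exceeds $(K-1)/2$ with probability at most $2e^{-cDK}$. Outside that event, the right-hand side is at least $a^2m_*^2\gtrsim1/s$. Since $DK\asymp A_p/s$, this proves (ii).

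For (iii), take $P_*=N(0,(1+a^2)I_D)\otimes N(0,I_{d-D})$. This law is invariant under $O$, so we may set $O=I$. The divergence is then a sum over coordinates. The density of $N(0,1+a^2)$ relative to $N(0,1)$ is at least $(1+a^2)^{-1/2}$. By (3), a coordinate of $\xi$ with law $\nu$ contributes at most
$$2\sum_{j\ge1}\frac{a^{2j}}{j!}\,(M_j(\nu)-g_j)^2, \tag{12}$$
where $g_j$ is the $j$th standard Gaussian moment and $g_j^2\le j!$.

Put $t_*=1\vee\max_i|t_i|$. For $\nu=\nu_1$, only $j\ge2p+2$ contributes. For these $j$ we have $b^j\ge K$, and
$$|M_j(\nu_1)|\le t_*^j+b^j/K\le2(t_*b)^j/K .$$
Since $ab=c_1/\sqrt s\le1/2$, expression (12) is at most
$$\frac{4}{K^2}\sum_{j\ge2p+2}(ab)^{2j}\Big(\frac{4t_*^{2j}}{j!}+1\Big)\lesssim K^{-2}s^{-2p-2}.$$
For $\nu=\nu_0$, only $j\ge4p+4$ contributes, so (12) is $O(a^{8p+8})$. Together these coordinates contribute at most a constant times
$$Da^{8p+8}\le a^{4p+4}\le K^{-2}s^{-2p-2}.$$
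Adding the $K$ coordinates with law $\nu_1$, the divergence is $O(K^{-1}s^{-2p-2})$. This is (iii).

*Permuted atoms.* Property (i) holds with bound $R^2/s$. Property (iii) holds with divergence zero, taking $P_*$ to be the common marginal.

Let $F$ count the pairs $(i,y)$ with $\pi_i(y)=\pi_i'(y)$. Comparing first moments gives
$$K^{-1}\sum_y\Delta(\mu_y,\mu_y')^2\ge\frac{2R^2}{s}\Big(1-\frac F{Ks}\Big).$$
The number of fixed points of a uniform permutation has generating function $\sum_{k\le K}(x-1)^k/k!$, which is at most $e^{x-1}$ for $x\ge1$. Taking $x=3K/4\ge3/2$ in Markov's inequality,
$$\mathbb P\{F\ge3Ks/4\}\le\exp\{-s(x\log x-x+1)\}\le e^{-csK\log K}.$$
This proves (ii). ∎

**Proof of Theorem 3.2.** Use the random model of index $p$ as a prior, with $s=\lfloor\varepsilon^{-2}\rfloor$. Use the loss $K^{-1}\sum_y\mathsf d(P_{\mu_y},\widehat P_{X|Y=y})$, which is dominated by both losses in the theorem.

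Suppose that two realizations both have loss at most $r$ against a fixed estimate. By Jensen's inequality, Lemma 3.1(c), property (i) and the triangle inequality,
$$\Big(K^{-1}\sum_y\Delta(\mu_y,\mu'_y)^2\Big)^{3/2}\le K^{-1}\sum_y\Delta(\mu_y,\mu'_y)^3\lesssim r/s .$$
Take $r=c_2/\sqrt s$ with $c_2$ small. By (ii), a fixed estimate has loss at most $r$ with prior probability at most $2\exp(-c_3A_p/s)$.

Compare the data with a reference sample in which the labeled pairs have law $\gamma\otimes\mathrm{Unif}(\mathcal Y)$ and the unlabeled observations have law $P_*$. Lemma 3.1(a), (b) and property (i) give $\mathrm{KL}(P_{\mu_y}\|\gamma)\lesssim1/s$. With (iii), the mutual information satisfies
$$\mathcal I\le C\Big(\frac{N_\ell}{s}+\frac{N_uA_p}{sB_p}\Big)\le\frac{2CcA_p}{s}.$$
Since $A_p\ge s^2$ and $1\le N_\ell\le cA_p$, we also have $A_p/s\ge\sqrt{A_p}\ge c^{-1/2}$. For small $c$, Fano's inequality shows that the loss exceeds $r$ with probability at least $1/2$. Hence $\mathcal R\ge c_2\varepsilon/2$. ∎

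### S.5 Proofs of the Corollaries

**Proof of Corollary 3.1.** Apply Theorem 3.1 at accuracy $\varepsilon/C'$ and Theorem 3.2 at accuracy $C'\varepsilon$, for a large constant $C'$. The hypotheses of Theorem 3.2 hold when $c$ is small. These substitutions change each of the finitely many $A_q$ and $B_q$ involved by a constant factor. ∎

**Proof of Corollary 3.2.** The risk is always $O(1)$. If $N_u\le N_\ell$, Theorem 3.1 with $p=-1$ gives $\mathcal R\lesssim(d/N)^{1/4}$. If $N_u>N_\ell$, the cases $p=0$ and $p=1$ give, respectively,
$$\mathcal R\lesssim(d/N)^{1/4}+N_\ell^{-1/6},\qquad\mathcal R\lesssim(d/N)^{1/4}+N_\ell^{-1/4}+N^{-1/8}.$$
Together these imply the upper bound.

For the lower bound, let $r$ be the largest of the three terms in the corollary, capped at one. Put $\varepsilon=c'r$ with $c'$ small. Since $r\ge N_\ell^{-1/4}$, the condition $d\ge C\sqrt{N_\ell}$ gives $d\ge K\varepsilon^{-2}$ when $C$ is large. Apply Theorem 3.2 with $p=\infty$, $-1$ or $0$, according to whether the first, second or third term is largest. In each case its sample size conditions hold for small $c'$. ∎
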